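# An Asymptotically Exact Synchronization Test for Arbitrary Oscillator Networks with Gaussian Line Transfers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dörfler, Chertkov and Bullo proposed to predict the synchronization of an oscillator network from one number, $\Gamma=\|L^\dagger\omega\|_{\mathcal E,\infty}$. Their test has counterexamples. They conjectured that these form a thin set, and that every network has an exact condition $\Gamma<c$ with $c$ positive, bounded and near one. We prove precise versions of both conjectures. Synchronization here means an equilibrium of zero winding with edge angles at most $\gamma<\pi/2$, and thinness is measured by centered Gaussian frequencies with covariance proportional to the Laplacian. Every connected weighted graph has a constant $c\in[\sin\gamma,\gamma]$ such that $\Gamma\le c-\varepsilon$ implies synchronization and $\Gamma\ge c+\varepsilon$ excludes it, each with an exceptional probability of at most $2e^{-\delta\kappa}$. Here $\delta>0$ depends only on $\gamma$ and $\varepsilon$, and $\kappa$ is an effective dimension, at least of order $\log n$ for sparse networks with comparable weights. Both endpoints of the interval are optimal. For independent Gaussian nodal frequencies the result holds with the interval widened by the square root of the Laplacian eigenratio, on which $\delta$ then also depends.

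---

A network of coupled oscillators locks when its links can carry the imbalance among its natural frequencies. On a tree, the load of each link is fixed by conservation and the locking threshold is explicit. On a meshed network the loads are shared through nonlinear loop equations, and the threshold depends on all of them at once.

We study this threshold in the model of [1], which contains the Kuramoto model [2] and the structure-preserving power network model [3]. Let $G$ be a connected graph with nodes $\mathcal V_1\cup\mathcal V_2=\{1,\dots,n\}$, $n\ge2$, edges $\mathcal E$, weights $a_{ij}>0$ and Laplacian $L$. The dynamics are

$$M_i\ddot\theta_i+D_i\dot\theta_i=\omega_i-\sum_j a_{ij}\sin(\theta_i-\theta_j),\tag{1}$$

where $D_i>0$, $M_i>0$ on $\mathcal V_1$, and $M_i=0$ on $\mathcal V_2$. In a rotating frame, $\sum_i\omega_i=0$.

## Review of Synchronization Tests

Dörfler, Chertkov and Bullo [1] introduced the quantity

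$$\Gamma(\omega)=\|L^\dagger\omega\|_{\mathcal E,\infty}=\max_{\{i,j\}\in\mathcal E}\big|(L^\dagger\omega)_i-(L^\dagger\omega)_j\big| .$$

They proposed that $\Gamma\le\sin\gamma$ guarantees a stable equilibrium with edge angles at most $\gamma$. They proved this for trees and several other special cases, and confirmed it in 99.97% of their random trials. They also found counterexamples on rings. Their conclusions contain two conjectures about this situation:

1. The failures form a thin set in a suitable parameter space.
2. As $\gamma\to\pi/2$, every network has an exact condition $\Gamma<c$, with $c$ positive, bounded above and close to one.

Later work on arbitrary graphs has mostly replaced the test by another one. Jafarpour and Bullo [5] proved a sufficient condition whose threshold deteriorates with the norm of the cutset projection. Convex programs and winding partitions decide existence for a given $\omega$ [6, 7, 8, 10]. Bačić et al. [9] enclose each nonlinear flow in an interval computed from the linear solution, with a width governed by a sum over all lines. For random networks with a graphon limit, Bramburger and Holzer [11] describe locking through a continuum equation. To our knowledge, no earlier result justifies the original constant $\sin\gamma$ on general meshed networks, even in a probabilistic sense.

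## Synchronization Condition for Typical Frequencies

Fix $0<\gamma<\pi/2$. Let $\Omega_\gamma$ be the set of frequency vectors for which (1) has an equilibrium $\theta\in\mathbb R^n$ with $|\theta_i-\theta_j|\le\gamma$ on all edges. The differences are real numbers, so the equilibrium has zero winding around every cycle, as in the cycle constraint of [1, SI, Theorem 1]. It is unique and locally exponentially stable, up to rotation. The *critical coupling* is the gain at which this state is first lost as the coupling is weakened:

$$K_\gamma(\omega)=\inf\{K_0>0:\ \omega/K\in\Omega_\gamma\text{ for all }K\ge K_0\}.$$

To measure sets of frequencies, let the two ends of each line exchange an independent centered Gaussian amount with variance $\sigma^2a_{ij}$. Then $\omega\sim\mathcal N(0,\sigma^2L)$. We call this the *line ensemble*. The *effective dimension* of the network is

$$\kappa=\frac{(\mathbb E\,\Gamma)^2}{\sigma^2R_{\max}},\qquad\omega\sim\mathcal N(0,\sigma^2L),\tag{2}$$

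where $R_{\max}$ is the largest effective resistance across an edge. It does not depend on $\sigma$. It is the Dvoretzky dimension [12] of the norm $\Gamma$.

> **Sync condition.** Every connected weighted network has a constant $c\in[\sin\gamma,\gamma]$ with the following property in the line ensemble. For all $\sigma,\varepsilon>0$, each of the statements
> $$\Gamma\le c-\varepsilon\ \Rightarrow\ \omega\in\Omega_\gamma,\qquad \Gamma\ge c+\varepsilon\ \Rightarrow\ \omega\notin\Omega_\gamma,\qquad |\Gamma/K_\gamma-c|\le\varepsilon$$
> fails with probability at most $2e^{-\delta\kappa}$, where $\delta>0$ depends only on $\gamma$ and $\varepsilon$.

This is Theorem 2 of the supplementary information (SI). It assumes nothing about degrees, cycles, symmetry or weight ratios. It can be read in several ways.

**Kuramoto oscillator perspective.** When $\kappa$ is large, the nonlinear critical coupling is close to $\Gamma/c$ for most frequency vectors. The effect of all cycles reduces to the single factor $c/\sin\gamma$, which lies between $1$ and $\pi/2$. In particular, the test of [1] errs asymptotically on the safe side.

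**Energy landscape perspective.** The ratio $\Gamma/K_\gamma$ depends only on the direction of $\omega$. The third statement therefore holds on all but a fraction $2e^{-\delta\kappa}$ of the ordinary volume of the ellipsoid $\omega^TL^\dagger\omega\le1$. This is the set of loads whose linearized stored energy is at most $1/2$.

**Auxiliary linear perspective.** An equilibrium solves a linear problem with weights $a_{ij}\operatorname{sinc}(\theta_i-\theta_j)\ge a_{ij}\sin(\gamma)/\gamma$, as observed in [4]. If these weights were independent of $\omega$, a Gaussian comparison would give the constant $\sin\gamma$. The difficulty is that they are functions of $\omega$.

We split $\omega$ into two independent noisy copies, a device from selective inference [15, 16]. One copy sets the weights and the other drives the flow. The main new estimate shows that averaging over the added noise recovers the true equilibrium on all edges simultaneously, with an expected error of order $\kappa^{-1/2}$ near the threshold.

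## Analytical and Statistical Results

The following consequences and limits are proved in the SI.

> **Analytical result.** In the line ensemble, the interval $[\sin\gamma,\gamma]$ cannot be shortened. Trees attain its lower endpoint, and collections of rings with one weak line each approach its upper endpoint.

> **Statistical result.**
> *(i)* In the line ensemble, the exceptional probability is polynomially small in $n$ for graphs of bounded average degree with weights in a fixed compact subset of $(0,\infty)$.
> *(ii)* For independent, identically distributed Gaussian nodal frequencies, the sync condition holds with $c\in[\sin(\gamma)/\Lambda,\Lambda\gamma]$ whenever $\lambda_n(L)/\lambda_2(L)\le\Lambda^2$. Here $\delta$ also depends on $\Lambda$. On Erdős–Rényi graphs with $np/\log n\to\infty$, the interval tends to $[\sin\gamma,\gamma]$.
> *(iii)* In the line ensemble, for each $\gamma$ and each error probability, there are a sufficient and a necessary threshold for $\Gamma$ that work on all networks, however small $\kappa$ is.

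Some relation between the covariance and the network is needed. For independent nodal frequencies on unrestricted graphs, $\Gamma/K_\gamma$ can be arbitrarily small with probability near one (Example 2).

## Applications in Power Networks

In a lossless grid with fixed voltage magnitudes, $\Gamma$ is the largest line angle of the DC power flow. Let $\Theta$ be the largest line angle of the nonlinear flow. In the line ensemble, outside an event of probability $2e^{-\delta(\varepsilon)\kappa}$, the inequality $\Gamma\le1-\varepsilon$ implies that a stable operating point exists and

$$\Gamma-\varepsilon\le\Theta\le\arcsin\Gamma+\varepsilon .\tag{3}$$

Thus the error of the DC prediction does not accumulate with the size of the grid. The upper bound is, up to $\varepsilon$, the relation tested numerically in [1]. For a thermal limit of $\gamma=0.2$ rad, the constant $c$ is determined to within $0.7\%$ on every network.

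## Discussion and Conclusions

For typical Gaussian line transfers, the test of [1] is asymptotically correct with its original constant on arbitrary networks. It becomes asymptotically exact after one bounded correction per network.

The result has limits. The exponent $\delta$ obtained here is too small to certify a grid of realistic size. The frequencies are centered and Gaussian, so neither a prescribed base load nor the uniform sampling of [1] is covered. The necessary condition does not exclude equilibria with nonzero winding or with angles above $\gamma$. The restriction on winding is vacuous when cycles of length less than $2\pi/\gamma$ span the cycle space. Finally, we give no closed formula for $c$, although for large $\kappa$ a single sample of $\Gamma/K_\gamma$ estimates it.

---

# Supplementary Information

## 1. Introduction

Section 2 expresses the equilibrium as a smooth function of the linear solution. Section 3 proves the comparison estimates. Section 4 derives the sync condition, and Section 5 treats specific networks.

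### 1.1 Preliminaries and Notation

*Algebraic graph theory.* Let $B$ be the incidence matrix. Equip $\mathbb R^{\mathcal E}$ with the inner product $\langle x,y\rangle=\sum_ea_ex_ey_e$ and its norm $\|\cdot\|$. Products and scalar functions of edge vectors are taken componentwise. Let $H=\operatorname{Im}B^T$ be the cut-set space. The orthogonal projection onto $H$ is $P=B^TL^\dagger B\operatorname{diag}(a_e)$. For $d\in\mathbb R^{\mathcal E}$,

$$u\mapsto P(du)\ \text{ is self-adjoint on }H\text{, with spectrum in }[\min d,\max d].\tag{4}$$

For each edge $e$, let $h_e\in H$ represent the functional $u\mapsto u_e$. Then $\|h_e\|^2$ is the effective resistance $R_e$.

Multiplying the weights and frequencies by a common factor changes neither $\Gamma$, $K_\gamma$, $\kappa$ nor the equilibria. In Sections 2–4 we therefore assume $R_{\max}=1$. If $g$ is a standard Gaussian vector in $H$, then

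$$\|u\|_\infty\le\|u\|\quad(u\in H),\qquad \mathbb E\|g\|_\infty=\sqrt\kappa .\tag{5}$$

On $H^2$ we use the product Hilbert norm, and we write $\|(z,y)\|_\infty=\|z\|_\infty+\|y\|_\infty$.

*Gaussian analysis.* If $F$ is a real $k$-Lipschitz function of a standard Gaussian vector, then [17]

$$\operatorname{Var}F\le k^2,\qquad \mathbb P\big(\pm(F-\mathbb EF)\ge t\big)\le e^{-t^2/2k^2}.\tag{6}$$

In particular, every median of $F$ is within $k$ of its mean. Let $W$ be a standard Brownian motion in $H$ with filtration $(\mathcal F_t)$. For a Lipschitz $C^1$ map $X$, the Clark–Ocone formula [18] states that

$$\mathbb E[X(W_1)\mid\mathcal F_t]=\mathbb EX(W_1)+\int_0^t\mathbb E[\mathrm DX(W_1)\mid\mathcal F_s]\,dW_s .\tag{7}$$

*Constants.* The letter $C$ denotes constants that may depend on $\gamma$, on the parameters $\gamma',\Lambda,A$ and the scalar functions introduced below, and on fixed tolerances. They never depend on the network or on $\sigma$.

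## 2. Mathematical Models and Synchronization Notions

**Definition.** A Gaussian ensemble has *distortion at most $\Lambda$* if $\omega\sim\mathcal N(0,\sigma^2\Sigma)$ with $L\preceq\Sigma\preceq\Lambda^2L$.

The line ensemble is the case $\Lambda=1$. Put $x=B^TL^\dagger\omega\in H$, so that $\Gamma=\|x\|_\infty$. Since $\langle x,B^T\vartheta\rangle=\omega^T\vartheta$ and $\|B^T\vartheta\|^2=\vartheta^TL\vartheta$, we may write

$$x=\sigma Sg,\qquad S\text{ self-adjoint on }H,\qquad I\preceq S\preceq\Lambda I.$$

We say that such a vector has *scale* $\sigma$. With $z=B^T\theta$, the equilibrium equation is $P\sin z=x$.

As in [7, 9], we modify the coupling outside the cohesive range. Fix $\gamma'\in(\gamma,\pi/2)$. Let $\tau$ be smooth and odd, with $0\le\tau'\le1$, equal to the identity on $[-\gamma,\gamma]$ and constant on $[\gamma',\infty)$. With $\operatorname{sinc}z=\sin(z)/z$, define

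$$w=\operatorname{sinc}\circ\,\tau,\qquad f(z)=zw(z),\qquad \alpha_0=\min w\ge\operatorname{sinc}\gamma',\qquad\beta=\cos\gamma'.$$

**Lemma 1 (Solution map).** *We have $\beta\le f'\le1$. For each $x\in H$, the equation $Pf(z)=x$ has a unique solution $z=Tx\in H$. The map $T$ is smooth and odd, and $\mathrm DT$ is self-adjoint with $I\preceq\mathrm DT\preceq\beta^{-1}I$. Moreover, $\omega\in\Omega_\gamma$ if and only if $\|Tx\|_\infty\le\gamma$.*

*Proof.* The function $\operatorname{sinc}z=\int_0^1\cos(tz)\,dt$ is decreasing and concave on $[0,\pi/2]$. For $0\le z\le\gamma'$ we have $0\le\tau(z)\le z$, and so

$$1\ge f'(z)=\operatorname{sinc}\tau+z\tau'\operatorname{sinc}'\tau\ge\operatorname{sinc}z+z\operatorname{sinc}'z=\cos z\ge\beta .$$

For $z\ge\gamma'$ we have $f'=\alpha_0\in[\beta,1]$. Thus $z\mapsto Pf(z)$ is the gradient of an even, smooth, strongly convex function on $H$. It is therefore an odd diffeomorphism, and (4) gives the bounds on $\mathrm DT$. The last claim holds because $f=\sin$ on $[-\gamma,\gamma]$. ∎

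This also proves uniqueness of the equilibrium. Its stability is shown in [1, SI, Lemmas 1 and 2]. From now on we write

$$\Theta=\|Tx\|_\infty,\qquad m(\sigma)=\mathbb E\,\Theta,\qquad\mu(\sigma)=\mathbb E\,\Gamma .$$

By (5), $\Gamma$ and $\Theta$ are $C\sigma$-Lipschitz functions of $g$.

## 3. Mathematical Analysis of Synchronization

### 3.1 Two Estimates for Stochastic Integrals

The first lemma is classical; see Hajek [13] and Hargé [14].

**Lemma 2 (Gaussian comparison).** *Let $Q_t$ be a bounded progressively measurable process of operators on $H$, and let $Z=\int_0^{t_0}Q_t\,dW_t$. Let $\varphi$ be convex and Lipschitz, and let $k>0$. If $Q_tQ_t^*\preceq k^2I$, then $\mathbb E\varphi(Z)\le\mathbb E\varphi(k\sqrt{t_0}\,g)$. If $Q_tQ_t^*\succeq k^2I$, the reverse inequality holds.*

*Proof.* For $t<t_0$, the function $\varphi_t(z)=\mathbb E\varphi(z+k\sqrt{t_0-t}\,g)$ is smooth and convex, with bounded gradient. By Itô's formula, $\varphi_t(\int_0^tQ\,dW)$ has drift $\frac12\operatorname{tr}\big((Q_tQ_t^*-k^2I)\nabla^2\varphi_t\big)$, which has the required sign. Take expectations and let $t\uparrow t_0$. ∎

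Together with (7), this gives two inequalities. If $X:H\to H$ is $C^1$, odd and $k$-Lipschitz, then for every $z\in H$,

$$\mathbb E\|z+X(g)\|_\infty\le\mathbb E\|z+kg\|_\infty .\tag{8}$$

For every $\psi\in H$ and $k>0$,

$$\mathbb E\|T(\psi+kSg)\|_\infty\ge\mathbb E\big\|\,\mathbb E[T(\psi+kSg)]+kg\,\big\|_\infty .\tag{9}$$

Indeed, the integrand for (9) is $Q=kVS$, where $V\succeq I$ is a conditional mean of $\mathrm DT$. Hence $QQ^*=k^2VS^2V\succeq k^2I$. Applying the same bounds to the linear map $S$, and using that $T$ is odd, we obtain

$$\sigma\sqrt\kappa\le\mu(\sigma)\le\Lambda\sigma\sqrt\kappa,\qquad \sigma\sqrt\kappa\le m(\sigma)\le\beta^{-1}\Lambda\sigma\sqrt\kappa .\tag{10}$$

The last bound involves the tangent slope $\beta$, which vanishes as $\gamma\to\pi/2$. Our main task is to replace it by the secant slope $\alpha_0$.

**Lemma 3 (Gronwall estimate in the maximum norm).** *Let $Z_t=\int_0^tQ_s\,dW_s$, $0\le t\le1$, where $Q_s:H\to H^2$ is bounded and progressively measurable. Suppose that, for some $\eta>0$,*

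$$\|Q_t\|\le A\kappa^{-1/2}\big(\eta+\|Z_t\|_\infty\big).$$

*Then $\mathbb E\|Z_1\|_\infty\le C\eta$, where $C$ depends only on $A$.*

*Proof.* Set $Q_t=0$ for $t>1$. Let $\nu_j$ be the first time at which $\eta+\|Z_t\|_\infty=2^j\eta$, so that $\nu_0=0$. Between $\nu_j$ and $\nu_{j+1}$ we have $\|Q_t\|\le A\kappa^{-1/2}2^{j+1}\eta$. Apply Lemma 2 to each of the two components of $Z$, and use (5). On $\{\nu_j<\infty\}$ this gives

$$\mathbb E\big[\|Z_{(\nu_j+t_0)\wedge\nu_{j+1}}-Z_{\nu_j}\|_\infty\,\big|\,\mathcal F_{\nu_j}\big]\le2^{j+2}A\eta\sqrt{t_0}.$$

Reaching the next level requires a displacement of at least $2^j\eta$. Hence

$$\mathbb P(\nu_{j+1}\le\nu_j+t_0\mid\mathcal F_{\nu_j})\le4A\sqrt{t_0}.$$

Choose $t_0$ so that the right side is at most $1/8$, and then $\lambda$ so that $e^{-\lambda t_0}\le1/8$. We get $\mathbb Ee^{-\lambda\nu_{j+1}}\le\frac14\mathbb Ee^{-\lambda\nu_j}$, and therefore $\mathbb P(\nu_j\le1)\le e^\lambda4^{-j}$. Finally,

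$$\mathbb E\|Z_1\|_\infty\le\sum_{j\ge0}2^{j+1}\eta\,\mathbb P(\nu_j\le1)\le4e^\lambda\eta .\qquad∎$$

### 3.2 Separating the Weights from the Injections

Call a smooth function $q(y,z)$ on $\mathbb R^2$ an *edge law of slope $\alpha>0$* if it is odd in $y$ and even in $z$, has bounded first and second derivatives, and satisfies $q_y\ge\alpha$. For $\xi,z\in H$, let $U(\xi,z)$ be the solution $y\in H$ of

$$Pq(y,z)=\xi .$$

As in Lemma 1, this solution exists, is unique and depends smoothly on $(\xi,z)$. It is odd and $\alpha^{-1}$-Lipschitz in $\xi$. It is even and $C$-Lipschitz in $z$. Consequently

$$\Phi(\psi,\xi)=\big(T\psi,\ U(\xi,T\psi)\big)$$

is an odd, smooth, $C$-Lipschitz map of $H^2$.

For $r>0$, fix a smooth odd function $\chi_r$ with $0\le\chi_r'\le1$, equal to the identity on $[-r,r]$ and constant near $\pm\infty$. The *secant law* is

$$q(y,z)=\alpha_0y+\big(w(z)-\alpha_0\big)\chi_{\gamma'}(y).$$

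It is an edge law of slope $\alpha_0$. Since $w(z)=\alpha_0$ for $|z|\ge\gamma'$, we have $q(z,z)=f(z)$ for all $z$. For the secant law, therefore,

$$U(x,Tx)=Tx.\tag{11}$$

Return to a general edge law. For $X=(z,y)\in H^2$ and $v\in H$, define $J(X)v=(u_1,u_2)\in H^2$ by

$$P\big(f'(z)u_1\big)=v,\qquad P\big(q_y(y,z)u_2+q_z(y,z)u_1\big)=v .$$

By (4), $\|J(X)\|\le C$. Differentiating the equations for $T$ and $U$ shows that

$$\frac{d}{dt}\Big|_{t=0}\Phi(\psi+tv,\xi+tv)=J\big(\Phi(\psi,\xi)\big)v.\tag{12}$$

**Lemma 4 (Averaged sensitivity).** *Let $X\in H^2$ be deterministic, and let $\tilde X\in H^2$ be random. Then*

$$\|\mathbb EJ(\tilde X)-J(X)\|\le C\max_e\big(\mathbb E|\tilde X_e-X_e|^2\big)^{1/2}.$$

It is essential that the maximum over edges stands outside the expectation.

*Proof.* Fix $v\in H$ with $\|v\|=1$. Let $(u_1,u_2)=J(X)v$, and mark the corresponding quantities at $\tilde X$ by tildes. Subtracting the defining equations gives

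$$P\big(\tilde f'(\tilde u_1-u_1)\big)=P\big((f'-\tilde f')u_1\big),$$

$$P\big(\tilde q_y(\tilde u_2-u_2)\big)=P\big((q_y-\tilde q_y)u_2+(q_z-\tilde q_z)u_1-\tilde q_z(\tilde u_1-u_1)\big),$$

where all products are componentwise. The functions $f',q_y,q_z$ are bounded and Lipschitz. By (4),

$$\|(J(\tilde X)-J(X))v\|^2\le C\sum_ea_e\big(u_{1,e}^2+u_{2,e}^2\big)|\tilde X_e-X_e|^2 .$$

The vectors $u_1,u_2$ are deterministic and have norm at most $C$. Take expectations, apply Jensen's inequality, and take the supremum over $v$. ∎

**Lemma 5 (Added noise averages out).** *Let $x,x'$ be independent vectors of scale $\sigma$. Suppose that $\sigma\sqrt\kappa\le A$ and $|b_1|,|b_2|\le A$. Then*

$$\mathbb E\Big\|\,\mathbb E\big[\Phi(x+b_1x',\,x+b_2x')\,\big|\,x\big]-\Phi(x,x)\Big\|_\infty\le C\sigma .$$

*Proof.* Write $x=\sigma SW_1$, with $x'$ independent of $W$. Put

$$X=\Phi(x,x),\qquad\tilde X=\Phi(x+b_1x',x+b_2x'),$$

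$$\bar X_t=\mathbb E[X\mid\mathcal F_t],\qquad Z_t=\mathbb E[\tilde X-X\mid\mathcal F_t].$$

We must bound $\mathbb E\|Z_1\|_\infty$. Since $\Phi$ is odd, $Z_0=0$. By (7) and (12), $Z_t=\int_0^tQ_s\,dW_s$ with

$$Q_t=\sigma\,\mathbb E\big[J(\tilde X)-J(X)\,\big|\,\mathcal F_t\big]\,S .$$

Condition on $\mathcal F_t$. By (5), each coordinate of $X$ and of $\tilde X$ is a $C\sigma$-Lipschitz function of the remaining standard Gaussian variables. By (6), its conditional variance is at most $C\sigma^2$. Hence, for every edge $e$,

$$\mathbb E\big[|X_e-\bar X_{t,e}|^2\mid\mathcal F_t\big]\le C\sigma^2,\qquad \mathbb E\big[|\tilde X_e-\bar X_{t,e}|^2\mid\mathcal F_t\big]\le C\sigma^2+\|Z_t\|_\infty^2 .$$

Apply Lemma 4 conditionally to $X$ and to $\tilde X$, both times with center $\bar X_t$. This gives

$$\|Q_t\|\le C\sigma\big(\sigma+\|Z_t\|_\infty\big)\le C\kappa^{-1/2}\big(\sigma+\|Z_t\|_\infty\big).$$

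Lemma 3 with $\eta=\sigma$ completes the proof. ∎

**Theorem 1 (Decoupling).** *Let $q$ be an edge law of slope $\alpha$. If $\sigma\sqrt\kappa\le A$ and $1/A\le b\le A$, then*

$$\mathbb E\|U(x,Tx)\|_\infty\le\alpha^{-1}\Lambda\sqrt{1+b^{-2}}\;\sigma\sqrt\kappa+C\sigma .$$

*In particular,*

$$m(\sigma)\le\alpha_0^{-1}\Lambda\sqrt{1+b^{-2}}\;\sigma\sqrt\kappa+C\sigma .\tag{13}$$

*Proof.* With $x'$ an independent copy of $x$, put

$$\psi=x+bx',\qquad\xi=x-x'/b .\tag{14}$$

These vectors are jointly Gaussian and uncorrelated, and hence independent. By Lemma 5 and Jensen's inequality,

$$\mathbb E\|U(x,Tx)\|_\infty\le\mathbb E\|U(\xi,T\psi)\|_\infty+C\sigma .$$

Given $\psi$, the vector $U(\xi,T\psi)$ is an odd function of a standard Gaussian vector, with Lipschitz constant $\alpha^{-1}\Lambda\sigma\sqrt{1+b^{-2}}$. Now apply (8) and (5). Inequality (13) follows from (11). ∎

### 3.3 Dependence on the Loading

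A sharp threshold also requires that the largest angle grow with the loading.

**Lemma 6 (Strict growth).** *If $\sigma\sqrt\kappa\le A$ and $1/A\le b\le A$, then*

$$m\big(\sigma\sqrt{1+2b^2}\big)\ge(1+\rho)\,m(\sigma)-C\sigma,\qquad\rho=\frac{\alpha_0b^2}{\Lambda\sqrt{1+b^2}} .$$

*Proof.* Use the secant law and the splitting (14). By (11), Lemma 5 and Jensen's inequality,

$$(1+\rho)\,m(\sigma)\le\mathbb E\|T\psi+\rho\,U(\xi,T\psi)\|_\infty+C\sigma .$$

Given $\psi$, the term $\rho U$ is an odd function of a standard Gaussian vector, with Lipschitz constant $\rho\alpha_0^{-1}\Lambda\sigma\sqrt{1+b^{-2}}=b\sigma$. By (8),

$$(1+\rho)\,m(\sigma)\le\mathbb E\|T\psi+b\sigma g\|_\infty+C\sigma ,$$

where $g$ is independent of $\psi$.

Let $x''$ be a further independent vector of scale $\sigma$, and put $\bar T=\mathbb E[T(\psi+bx'')\mid\psi]$. The first component of Lemma 5, at scale $\sigma\sqrt{1+b^2}$, gives $\mathbb E\|\bar T-T\psi\|_\infty\le C\sigma$. By (9),

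$$\mathbb E\|\bar T+b\sigma g\|_\infty\le\mathbb E\|T(\psi+bx'')\|_\infty=m\big(\sigma\sqrt{1+2b^2}\big).$$

Combining these estimates proves the claim. ∎

The next lemma will exclude brief losses of cohesiveness along a loading ray.

**Lemma 7 (Regularity along rays).** *There is a constant $\kappa_0$ such that, if $\kappa\ge\kappa_0$ and $\sigma\sqrt\kappa\le2$, then*

$$\mathbb E\Big\|\frac{d}{dt}T(tx)\Big\|_\infty^2\le C\qquad(0<t\le1).$$

*Proof.* Put $s=\sigma\sqrt\kappa$, $z=Tx$ and $u=\mathrm DT(x)x$. It suffices to prove $\mathbb E\|u\|_\infty^2\le Cs^2$, and then to apply this at scale $t\sigma$ and divide by $t^2$.

The vector $u$ is the unique solution in $H$ of $P(f'(z)u)=x$. Let $r=8\Lambda/\beta$, and consider the edge law

$$q(y,z)=y+(f'(z)-1)\chi_r(y),$$

which has slope $\beta$. Theorem 1 with $b=1$ gives $\mathbb E\|U(x,Tx)\|_\infty\le2\Lambda s/\beta$ for large $\kappa$. With probability at least $1/2$, therefore, $\|U(x,Tx)\|_\infty\le4\Lambda s/\beta\le r$. On this event the cutoff is inactive and $u=U(x,Tx)$. Thus $\|u\|_\infty$ has a median of at most $Cs$.

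If $\dot u$ is the derivative of $u$ with respect to $x$ in the direction $v$, then

$$P\big(f'(z)\dot u+f''(z)\,u\,\mathrm DT(x)v\big)=v .$$

Hence $\|\dot u\|\le C(1+\|u\|_\infty)\|v\|$. By (5) and $s\le2$, the function $\log(1+\|u\|_\infty/s)$ is Lipschitz in $g$ with constant $C\sigma/s\le C$. It has a median of at most $C$, so (6) bounds its exponential moments. This gives $\mathbb E\|u\|_\infty^2\le Cs^2$. ∎

## 4. Statistical Synchronization Assessment

**Theorem 2 (Sync condition for arbitrary networks).** *Fix $0<\gamma<\pi/2$ and $\Lambda\ge1$. For every connected weighted graph and every $\Sigma$ with $L\preceq\Sigma\preceq\Lambda^2L$, there is a constant*

$$c\in[\sin(\gamma)/\Lambda,\ \Lambda\gamma]$$

*such that the following bounds hold for all $\sigma,\varepsilon>0$ and $\omega\sim\mathcal N(0,\sigma^2\Sigma)$, with $\delta=\delta(\gamma,\Lambda,\varepsilon)>0$:*

1. **Sufficiency:** $\ \mathbb P(\Gamma\le c-\varepsilon,\ \omega\notin\Omega_\gamma)\le2e^{-\delta\kappa}$;
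2. **Necessity:** $\ \mathbb P(\Gamma\ge c+\varepsilon,\ \omega\in\Omega_\gamma)\le2e^{-\delta\kappa}$;
3. **Critical coupling:** $\ \mathbb P(|\Gamma/K_\gamma-c|>\varepsilon)\le2e^{-\delta\kappa}$.

*Proof.* It suffices to obtain bounds $Ce^{-\delta\kappa}$ for large $\kappa$. Decreasing $\delta$ then gives the stated bounds for all $\kappa$. Call an event *rare* if it satisfies such a bound. All terms $o(1)$ refer to $\kappa\to\infty$ and are uniform over networks and $\Sigma$.

*Definition of $c$.* The set $\Omega_\gamma$ is a compact neighborhood of $0$ in $\mathbf 1^\perp$. Hence $\mathbb P(\omega\in\Omega_\gamma)$ is continuous in $\sigma$, with limit $1$ at zero and limit $0$ at infinity. Let $\sigma_*$ be the least scale at which it equals $1/2$. Put $c_0=\mu(\sigma_*)$, and let $c$ be the point of $[\sin(\gamma)/\Lambda,\Lambda\gamma]$ nearest to $c_0$. These quantities do not depend on $\gamma'$ or $\varepsilon$.

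*Step 1: $c_0=c+o(1)$.* At scale $\sigma_*$, the number $\gamma$ is a median of $\Theta$. Thus $|m(\sigma_*)-\gamma|\le C\sigma_*$. Since $m(\sigma_*)\ge\sigma_*\sqrt\kappa$ by (10),

$$\sigma_*\sqrt\kappa\le\gamma+o(1),\qquad m(\sigma_*)=\gamma+o(1).\tag{15}$$

In particular, $\sigma_*\sqrt\kappa\le2$ for large $\kappa$. By (13), for each fixed $\gamma'$ and $b$,

$$\sigma_*\sqrt\kappa\ge\frac{\gamma\operatorname{sinc}\gamma'}{\Lambda\sqrt{1+b^{-2}}}-o(1).$$

We may take $\gamma'$ arbitrarily close to $\gamma$ and $b$ arbitrarily large. Hence $\sigma_*\sqrt\kappa\ge\sin(\gamma)/\Lambda-o(1)$. The claim follows from the bounds on $\mu$ in (10).

*Step 2: separation from the threshold.* Now fix $\gamma'$. Choose $\eta\in(0,1/2)$ so that, for large $\kappa$,

$$c-\varepsilon<(1-\eta)^2c_0<(1+\eta)^2c_0<c+\varepsilon .\tag{16}$$

There is a constant $\rho_0>0$ such that

$$m(\lambda\sigma)\ge(1+\rho_0)m(\sigma)-o(1)\qquad\text{for all }\sigma\le\sigma_*,\ \lambda\ge1+\eta .$$

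For $\lambda\ge2\Lambda/\beta$ this follows from (10). For the remaining $\lambda$ it is Lemma 6 with $b^2=(\lambda^2-1)/2$.

Apply this inequality with $\sigma_*$ first as the larger scale and then as the smaller one. By (15), there is a constant $r>0$ such that, for large $\kappa$,

$$m(\sigma)\le(1-2r)\gamma\ \text{ if }\sigma\le(1-\eta)\sigma_*,\qquad m(\sigma)\ge(1+r)\gamma\ \text{ if }\sigma\ge(1+\eta)\sigma_* .$$

By (10), the Lipschitz constants of $\Theta$ and $\Gamma$ are at most $Cm(\sigma)/\sqrt\kappa$ and $C\mu(\sigma)/\sqrt\kappa$. By (6), the following events are rare, uniformly in the indicated scales:

- (a) $\Theta>(1-r)\gamma$, for $\sigma\le(1-\eta)\sigma_*$;
- (b) $\Theta\le\gamma$, for $\sigma\ge(1+\eta)\sigma_*$;
- (c) $|\Gamma-\mu(\sigma)|>\eta\mu(\sigma)$, for all $\sigma$.

*Step 3: statements 1 and 2.* Recall that $\mu(\sigma)=c_0\sigma/\sigma_*$. If $\sigma\le(1-\eta)\sigma_*$, then $\omega\notin\Omega_\gamma$ is rare by (a). Otherwise $\Gamma\le c-\varepsilon$ is rare by (c) and (16). This proves statement 1.

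If $\sigma\ge(1+\eta)\sigma_*$, then $\omega\in\Omega_\gamma$ is rare by (b). Otherwise $\Gamma\ge c+\varepsilon$ is rare by (c) and (16). This proves statement 2.

*Step 4: statement 3.* By homogeneity, we may take $\sigma=\sigma_*$. By (b), outside a rare event we have $(1+\eta)\omega\notin\Omega_\gamma$, and hence $1/K_\gamma\le1+\eta$.

The function $\Theta_t=\|T(tx)\|_\infty$ is Lipschitz in $t$ and vanishes at $0$. If it exceeds $\gamma$ somewhere in $[0,1-\eta]$, then

$$\int_0^{1-\eta}\Big\|\frac d{dt}T(tx)\Big\|_\infty\mathbf 1\{\Theta_t>(1-r)\gamma\}\,dt\ \ge\ r\gamma .$$

By the Cauchy–Schwarz inequality, Lemma 7 and (a), the expectation of this integral is exponentially small in $\kappa$. So $1/K_\gamma\ge1-\eta$ outside a rare event. Statement 3 now follows from (c) and (16). ∎

**Corollary 1 (The original test).** *In the line ensemble, for each $\varepsilon\in(0,1)$ there is $\delta(\varepsilon)>0$ such that the following holds outside an event of probability $2e^{-\delta\kappa}$. If $\Gamma\le1-\varepsilon$, then there is a zero-winding equilibrium whose largest edge angle $\Theta<\pi/2$ satisfies (3).*

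*Proof.* Put $\varepsilon'=\frac13\min\{\varepsilon,\arccos(1-\varepsilon)\}$, and consider the finitely many angles $\gamma_j=j\varepsilon'\in(0,\pi/2)$. Apply Theorem 2 with $\Lambda=1$ to each of them. Outside a rare event, for every $j$,

$$\Gamma\le\sin(\gamma_j-\varepsilon')\Rightarrow\omega\in\Omega_{\gamma_j},\qquad\Gamma\ge\gamma_j+\varepsilon'\Rightarrow\omega\notin\Omega_{\gamma_j}.$$

In the first implication, choose $\gamma_j\in\arcsin\Gamma+[\varepsilon',2\varepsilon']$. If $\Gamma>\varepsilon$, choose $\gamma_j\in[\Gamma-2\varepsilon',\Gamma-\varepsilon']$ in the second. If $\Gamma\le\varepsilon$, the lower bound in (3) is trivial. ∎

**Corollary 2 (Universal constants at every size).** *For each $\eta>0$ there is $c_1=c_1(\gamma,\Lambda,\eta)>0$ such that, on every network and in every ensemble of distortion at most $\Lambda$,*

$$\mathbb P(\Gamma\le c_1,\ \omega\notin\Omega_\gamma)\le\eta,\qquad\mathbb P(\Gamma\ge1/c_1,\ \omega\in\Omega_\gamma)\le\eta .$$

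*Proof.* Theorem 2 with $\varepsilon=\sin(\gamma)/2\Lambda$ covers all $\kappa$ above some constant. For smaller $\kappa$, Markov's inequality and (10) give

$$\mathbb P(\Theta>\gamma)\le C\sigma,\qquad\mathbb P(\Gamma\ge1/c_1)\le C\sigma c_1 .$$

Take an edge with $\|h_e\|=1$. Since $S\succeq I$, we can write $x=\sigma\zeta h_e+x_0$, with $\zeta$ standard normal and independent of $x_0$. By Lemma 1, both $x_e$ and $(Tx)_e$ increase with $\zeta$ at rate at least $\sigma$. Therefore

$$\mathbb P(\Gamma\le c_1)\le c_1/\sigma,\qquad\mathbb P(\Theta\le\gamma)\le\gamma/\sigma .$$

Taking geometric means bounds both probabilities in the statement by $C\sqrt{c_1}$. Choose $c_1$ small. ∎

## 5. Synchronization Assessment for Specific Networks

We now drop the normalization $R_{\max}=1$.

**Lemma 8 (Effective dimension).** *If $N\ge2$ nodes have weighted degree at most $d$, then $\kappa\ge c_2\log N/(dR_{\max})$, where $c_2>0$ is an absolute constant.*

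*Proof.* Let $\omega\sim\mathcal N(0,L)$, and let $d_i$ be the weighted degree of node $i$. The linear balance equation at $i$ gives $\Gamma\ge|\omega_i|/d_i$. For two of the $N$ nodes,

$$\operatorname{Var}\Big(\frac{\omega_i}{d_i}-\frac{\omega_j}{d_j}\Big)=\frac1{d_i}+\frac1{d_j}+\frac{2a_{ij}}{d_id_j}\ge\frac2d .$$

Sudakov's inequality [17] states that $N$ centered, jointly Gaussian variables at mutual $L^2$-distance at least $t$ have expected maximum at least an absolute constant times $t\sqrt{\log N}$. The claim follows from (2). ∎

**Corollary 3 (Sparse networks and expanders).** *The bounds of Theorem 2 are at most $2n^{-\delta'}$, for $n\ge4$, in each of the following cases:*

1. *The frequencies follow the line ensemble, and the average weighted degree is at most $A\min_ea_e$. Here $\delta'=\delta'(\gamma,A,\varepsilon)>0$.*
2. *The frequencies are independent, identically distributed Gaussians with their sample mean removed, and $\lambda_n/\lambda_2\le\Lambda^2$. Here $\delta'=\delta'(\gamma,\Lambda,\varepsilon)>0$.*

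*For the frequencies of case 2 on unit-weight Erdős–Rényi graphs with $np/\log n\to\infty$, we have $\mathbb P(\sin\gamma-\varepsilon\le\Gamma/K_\gamma\le\gamma+\varepsilon)\to1$.*

*Proof.* In case 1, at least $n/2$ nodes have degree at most $2A\min_ea_e$, and $R_{\max}\le1/\min_ea_e$.

In case 2, take $\Sigma=\lambda_n(I-\mathbf 1\mathbf 1^T/n)$, which satisfies $L\preceq\Sigma\preceq\Lambda^2L$. All degrees are at most $\lambda_n$, and $R_{\max}\le2/\lambda_2$. In both cases, apply Lemma 8.

For the Erdős–Rényi graph, $L$ is a sum of independent positive semidefinite matrices of norm at most $2$, with mean $npI$ on $\mathbf 1^\perp$. The matrix Chernoff bound [19] places its nonzero eigenvalues in $(1\pm t)np$ with probability at least $1-2ne^{-t^2np/3}$, for $0<t<1$. On that event the graph is connected. Hence case 2 applies with any fixed $\Lambda>1$, with probability tending to one. ∎

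**Example 1 (Both endpoints are optimal).** On a tree, $P=I$, so $\Gamma/K_\gamma=\sin\gamma$ for every $\omega\ne0$. Unit-weight trees have $\kappa\to\infty$ by Lemma 8.

For the upper endpoint, consider a ring with $\ell\ge2$ edges of weight $\ell^2$ and one edge of weight $1$. Here $R_{\max}=1/(\ell+1)$. Suppose that $x=P\sin z$, with $z\in H$ and $\|z\|_\infty=\gamma$. Then $\|z\|\ge\gamma\sqrt{\ell+1}$. There are two cases:

- If $\|z\|\ge3\sqrt{\ell+1}$, then $\|x\|\ge\langle\sin z,z\rangle/\|z\|\ge\frac2\pi\|z\|\ge\gamma\sqrt{\ell+1}$.
- Otherwise $|z_e|=O(\ell^{-1/2})$ on the strong edges, so $\|x-z\|\le\|\sin z-z\|=O(1)$.

Thus no loading ray loses cohesiveness before $\|x\|$ reaches $\gamma\sqrt{\ell+1}-O(1)$.

Now join $k$ such rings at one node. The space $H$ and the equilibrium equations split over the rings. In the line ensemble with $\sigma=1$, the components $x^{(1)},\dots,x^{(k)}$ are independent standard Gaussians of dimension $\ell$. As $k\to\infty$, in probability,

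$$\max_j\|x^{(j)}\|\sim\sqrt{2\log k},\qquad\Gamma\sim\sqrt{2\log k/(\ell+1)} .$$

Hence $\kappa\to\infty$, and $\Gamma/K_\gamma\ge\gamma-O(\ell^{-1/2})$ with probability tending to one. □

**Example 2 (The distortion cannot be ignored).** Join the node pairs $(1,2)$ and $(3,4)$ by paths of $\ell$ unit edges. Join $(1,3)$ and $(2,4)$ by paths of $2\ell$ edges of weight $2$. Add an edge $\{2,3\}$ of weight $\ell^{-2}$. Inject $2s$ at node $1$ and withdraw it at node $4$, where $s=3\ell^{-1/3}$. The linear bridge is balanced, so $\Gamma=s$.

Suppose that $\omega\in\Omega_\gamma$, and let $j$ be the flow from $2$ to $3$. Then $|j|\le\ell^{-2}$. By uniqueness, the equilibrium is invariant under $1\leftrightarrow4$, $2\leftrightarrow3$, $\theta\to-\theta$. The paths $(1,2)$ and $(1,3)$ therefore carry $s+j/2$ and $s-j/2$. As $\ell\to\infty$,

$$\theta_3-\theta_2=\ell\arcsin\Big(s+\frac j2\Big)-2\ell\arcsin\Big(\frac s2-\frac j4\Big)=\frac{\ell s^3}8+o(1)\to\frac{27}8>\frac\pi2 .$$

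So $\omega\notin\Omega_\gamma$ for large $\ell$.

Fix such an $\ell$, and attach $k$ unit-weight leaves to each of nodes $1$ and $4$. Draw independent standard Gaussian frequencies and remove their sample mean. The two stars have total frequencies $\pm\sqrt{k/2}\,\zeta+O_{\mathbb P}(1)$, with $\zeta$ standard normal. The largest individual frequency is $O_{\mathbb P}(\sqrt{\log k})$.

After rescaling to $\Gamma=s$, the injections on the bridge approach the pattern above, up to sign. The feasible set of the bridge is closed and symmetric. Hence $\Gamma/K_\gamma\le3\ell^{-1/3}$ with probability tending to one as $k\to\infty$, although $\kappa\to\infty$ by Lemma 8. □
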